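# The Orientation Threshold of Minimum Volume Topic Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum volume topic modeling replaces the Latent Dirichlet Allocation likelihood by the log volume of the topic simplex plus a hinge loss. We determine how many documents it needs as the documents become well mixed. The setting is a fixed number $K\ge3$ of topics, exactly observed word frequencies, and a symmetric Dirichlet prior whose parameter $\alpha$ tends to infinity. The smallest simplex enclosing $M$ documents recovers the orientation of the topic simplex if and only if
$$\log M\gg \alpha^{1/3}/(\log\alpha)^{2/3}.$$
Well below this threshold, its orientation is asymptotically uniformly random. We find the corresponding threshold for the global minimizer at every hinge weight $\mu\ge 2(K-1)/\alpha$ with $\mu M\to\infty$. No fixed weight improves on the threshold above. In contrast, $\mu=2(K-1)/\alpha$ succeeds as soon as $M\gg\alpha$, which is optimal among all estimators.

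## 1 Introduction

In the Latent Dirichlet Allocation (LDA) model of Blei et al. (2003), the word distribution of a document is a random point of the simplex spanned by the topics. When some documents are nearly pure, the topics can be read off the extreme points of the corpus. Volume minimization, which goes back to Craig (1994) in remote sensing, is the standard geometric method when there are no such documents.

Jang and Hero (2019) brought this method to LDA as minimum volume topic modeling (MVTM). They motivate it as an asymptotic form of the likelihood. Like Bioucas-Dias (2009), they soften the enclosure constraint to a hinge loss with weight $\mu$. In their simulations, MVTM with a suitable $\mu$ finds the topics at Dirichlet parameters $\alpha=3$ and $\alpha=5$, where a vertex method deteriorates. They leave open how the estimator depends on the number of documents and how $\mu$ should be chosen.

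The existing theory does not say how far this advantage extends. Volume minimization is identifiable when the topic proportions are sufficiently scattered (Lin et al., 2015), and Chen et al. (2023) give finite-sample bounds under such a condition. These results need documents that reach the facets of the simplex. For $\alpha=1$, the smallest enclosing simplex is the maximum likelihood estimator. In that case Najafi et al. (2021) bound its sample complexity, Saberi et al. (2025) prove lower bounds, and Li et al. (2026) analyze a quadratic penalty.

For highly mixed data, Nascimento and Bioucas-Dias (2012) report that volume minimization performs poorly, whereas the moment method of Anandkumar et al. (2012) has polynomial sample complexity. Huang et al. (2022) relate the hinge loss to a likelihood and note that its weight is usually tuned by hand. We know of no earlier result that determines how the sample complexity of volume minimization grows with $\alpha$.

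### 1.1 Contribution

For symmetric LDA with fixed $K\ge 3$, exact word frequencies and $\alpha\to\infty$, we give a necessary and sufficient condition for the global minimizer of MVTM to recover the directions of the facets (Proposition 3.1). This is a weak goal: when it fails, no rescaling or translation can repair the estimate. Exact volume minimization needs $\exp(\alpha^{1/3+o(1)})$ documents, although $M\gg\alpha$ documents contain enough information. A hinge weight of order $1/\alpha$ closes the whole gap, while no method based on the convex hull alone can do so (Proposition 4.1).

The lower bound uses a one-sided change of measure. The matching upper bound uses a superconcentration estimate for the smallest simplex around a Gaussian sample, which we derive from the global hypercontractivity theorem of Keevash et al. (2024).

### 1.2 Notation

The corpus is $W=\theta\beta$, where $\theta$ is the $M\times K$ matrix of topic proportions and $\beta$ is the $K\times V$ topic matrix. We write $n=K-1$ and $a=\alpha-1$.

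**Assumption 1** (*symmetric LDA, exact frequencies*). The number $K\ge3$ is fixed and $\beta$ has rank $K$. Independently for $i=1,\dots,M$:

1. Draw $\theta^{(i)}\sim \mathrm{Dir}(\alpha,\dots,\alpha)$.
2. Observe $w^{(i)}=\theta^{(i)}\beta$.

**Assumption 2** (*well-mixed regime*). We have $\alpha\to\infty$, $M\to\infty$, $\mu M\to\infty$ and $\mu\ge 2n/\alpha$.

Both assumptions hold throughout Sections 2 and 3 and the appendix. Define
$$m=\max\{1,2n/\mu\},\quad L=\log\frac Mm,\quad \ell=\log L,\quad R=\sqrt{2L},\quad D=\sqrt{\ell(m+\ell)},\quad \Lambda=L^3D^2 .$$
Thus $1\le m\le\alpha$ and $L\to\infty$. The constants $c,C>0$ depend only on $K$. The notation $x\gg y$ means $x/y\to\infty$, and "whp" means with probability tending to one. A rotation means any orthogonal map.

## 2 Proposed Approach

We compare the corpus with a Gaussian sample, which has no preferred orientation. This section sets up the comparison.

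### 2.1 Topic Estimation

Let $E_K$ be a $V\times K$ matrix with $\beta E_K$ invertible. The MVTM problem is
$$\min_\gamma\ -\log\det(\gamma\gamma^T)+\mu\|WE_K\gamma\|_h\quad\text{s.t.}\quad WE_K\gamma\mathbf 1=\mathbf 1, \tag{1}$$
where $\|\cdot\|_h$ sums the negative parts of the entries. Jang and Hero also constrain $\sigma_{\min}(\gamma)$. The remark after Proposition 3.1 shows that this does not affect the lower bound.

A feasible invertible $\gamma$ describes a simplex $S$ in the affine hull of the topics. Its volume is proportional to $1/|\det\gamma|$, and $WE_K\gamma$ lists the barycentric coordinates of the documents in $S$. Problem (1) is therefore affinely equivariant, and we represent a document by
$$x=\sqrt a\,(\mathbf 1-K\theta)\in H=\{x\in\mathbb R^K:\mathbf 1^Tx=0\}.$$
The true simplex is $\{x\in H:x_k\le\sqrt a\text{ for all }k\}$. Its outer unit normals are $v_k=\sqrt{K/n}\,(e_k-\mathbf 1/K)$.

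Write a simplex as $S=\{x:\langle u_k,x\rangle\le h_k\text{ for all }k\}$ with $|u_k|=1$. Its *frame* is the unordered tuple $u(S)=\{u_1,\dots,u_K\}$. Its *orientation error* is
$$d(S)=\min_\pi\max_k|u_k-v_{\pi(k)}|,$$
where $\pi$ ranges over permutations.

**Geometric form of the objective:** There are unique weights $p_k>0$ with $\sum p_k=1$ and $\sum p_ku_k=0$. The inradius of $S$ is $r=\sum p_kh_k$, and the barycentric coordinates of $x$ are $p_k(h_k-\langle u_k,x\rangle)/r$. The hinge loss of one point is thus
$$P_S(x)=\frac1r\sum_kp_k(\langle u_k,x\rangle-h_k)_+ .$$

Let $e^{n\psi(S)}$ be the volume of $S$ divided by that of a regular simplex with inradius $r$. Then $\psi$ depends only on the frame, is nonnegative, and vanishes exactly on regular simplices. Indeed, the unique largest ellipsoid in a regular simplex is its inscribed ball.

Simplices of bounded volume containing the unit ball have bounded diameter, so the frames with $\psi\le1$ form a compact set. On this set $p_k\ge c$, and $\psi\to0$ forces the frame to approach the regular frames.

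For a finite configuration $X\subset H$, put
$$F_X(S)=\log r+\psi(S)+\frac1m\sum_{x\in X}P_S(x),\qquad F^*(X)=\inf_SF_X(S).$$
For $\mu\le 2n$, this is the objective of (1) divided by $2n$, up to an additive constant.

If $X$ affinely spans $H$, the hinge term grows linearly in the norm of the barycentric map, while the log volume decreases at most logarithmically. Sublevel sets are then compact, locally uniformly in $X$. Hence minimizers exist, and $F^*$ is locally Lipschitz in the positions of the points.

**Lemma 2.1.** *Let $X$ affinely span $H$.*

1. *For $\mu\ge2n$, the minimizers of (1) are exactly the smallest enclosing simplices. Hence (1) and $F_X$ have the same minimizers for every $\mu>0$.*
2. *If $S$ minimizes $F_X$ among simplices with its frame, at most $m$ points lie strictly beyond each facet.*

*Proof.* Let $b_k=\max_{x\in X}(\langle u_k,x\rangle-h_k)_+$ and $b=\sum p_kb_k/r$, so that $b\le\sum_xP_S(x)$. Raising each $h_k$ by $b_k$ removes the hinge term and increases $\log r$ by $\log(1+b)$. This is less than $b$ when $b>0$, which proves the first claim.

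If $N_k$ points lie strictly beyond facet $k$, the right derivative of $F_X$ in $h_k$ is
$$\frac{p_k}r\Big(1-\frac{N_k}m-\frac1m\sum_xP_S(x)\Big).$$
It must be nonnegative, so $N_k\le m$. ∎

### 2.2 Gaussian Approximation

Let $\varphi$ be the standard Gaussian density on $H$. Put $\kappa(x)=\sum x_k^3$ and $I(y)=-\sum\log(1-y_k)$. A document has density $f(x)=f(0)e^{-aI(x/\sqrt a)}$ on the true simplex. Stirling's formula gives $f(0)/\varphi(0)=1+O(1/a)$, and Taylor's formula gives
$$\log\frac{f(x)}{\varphi(x)}=-\frac{\kappa(x)}{3\sqrt a}+O\Big(\frac{1+|x|^4}a\Big)\qquad\text{for }|x|\le\sqrt a/2. \tag{2}$$
Also $f(x)\le Ce^{-c|x|^2}$ everywhere, since $\log(1-y)\le-y-cy^2$ on $[-n,1)$.

The next lemma shows that the corpus is thinnest in the directions $v_k$. Its cubic case underlies the third-moment method of Anderson et al. (2013), and the proof is a classical Hermite interpolation argument.

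**Lemma 2.2.** *Let $\rho>0$ and $s=\rho\sqrt{n/K}$. If $g'''>0$ on $(-\infty,s]$, then the maximizers of $\sum g(y_k)$ on $\{y\in H:|y|=\rho\}$ are exactly $\rho v_1,\dots,\rho v_K$.*

*Proof.* On this sphere $y_k\le s$, and $\rho v_1=(s,-s/n,\dots,-s/n)$. Let $q$ be the quadratic that agrees with $g$ at $s$ and is tangent to $g$ at $-s/n$. For $y\le s$, the difference $g(y)-q(y)$ has the sign of $(y-s)(y+s/n)^2$. Hence $\sum g(y_k)\le\sum q(y_k)$, and the right side is constant on the sphere. Equality requires every coordinate to be $s$ or $-s/n$. Since the coordinates sum to zero, exactly one of them is $s$. ∎

### 2.3 Localization

In this subsection $L=o(\alpha)$, so that $\log M=o(\alpha)$. Choose $R_1=C_1\sqrt{\log M}$, with $C_1\ge6$ so large that
$$M\int_{|x|>R_1/2}(1+|x|^2)(f+\varphi)\to0 .$$
Let $A=\{R/2\le|x|\le R_1\}$. Define $h_*$ and $\mathcal S$ by
$$M\,\mathbb P(N(0,1)>h_*)=1600K(m+\ell),\qquad \mathcal S=\{S:\psi(S)\le1,\ \min_kh_k\ge h_*\}.$$
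Standard Gaussian tail bounds give $h_*^2=2L+O(\ell)$. For $y\ge h_*$ and $S\in\mathcal S$, they also give
$$Me^{-h_*^2/2}\le C(m+\ell)\sqrt L,\qquad \int_{|x|>y}\varphi\le Cy^{n-2}e^{-y^2/2},\qquad M\int_{S^c}\varphi\le C(m+\ell). \tag{3}$$

**Lemma 2.3.** *Suppose $L=o(\alpha)$ and fix $\delta>0$. Let $X$ be the sample, or a Poisson process of intensity $Mf$ or $M\varphi$, possibly restricted to a deterministic set containing $\{2R/3\le|x|\le R_1/2\}$. There is a deterministic $\zeta\to0$ such that the following hold whp.*

1. *The points with $|x|>(1+\zeta)R$, called far points, satisfy $\sum|x|^2\le\zeta m$.*
2. *Every minimizer $S$ of $F_X$, either unconstrained or subject to $d(S)\le\delta$, is round, meaning that*
$$\psi(S)\le\zeta,\qquad\max_k|h_k/R-1|\le\zeta,\qquad \frac1m\sum_{x\in X}P_S(x)\le\zeta.$$
3. *If $X$ is Poisson with intensity at least $M\varphi/2$ on $\{2R/3\le|x|\le2R\}$, every half-space $\{\langle u,x\rangle>h_*\}$ with $|u|=1$ contains more than $m$ points, and all minimizers lie in $\mathcal S$.*

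*Proof.* Fix $\varepsilon\in(0,1/4)$. On $A$ both densities equal $\exp(-(1+o(1))|x|^2/2)$, and $M=me^{R^2/2}$. The sum of $|x|^2$ over points with $|x|>(1+\varepsilon)R$ therefore has mean $o(m)$.

A ball of radius $\varepsilon R/4$ centered at distance $(1-\varepsilon/2)R$ from the origin has expected count at least $me^{c\varepsilon L}$. We can choose a number of these balls, depending only on $\varepsilon$ and $K$, so that every half-space $\{\langle u,x\rangle>(1-\varepsilon)R\}$ contains one. By Lemma 2.1, whp every minimizer has all $h_k\ge(1-\varepsilon)R$.

The simplex with the true frame and offsets $(1+\varepsilon)R$ has objective at most $\log R+2\varepsilon$ whp. At a minimizer, $\psi$ and the hinge term are thus at most $4\varepsilon$, and $r\le e^{2\varepsilon}R$. Since $p_k\ge c$, we obtain $h_k\le(1+C\varepsilon)R$. Letting $\varepsilon\to0$ slowly proves the first two claims.

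For the third, take a $1/L$-net of the unit sphere with at most $(3L)^n$ points. If $|u-u'|\le 1/L$, then
$$\{\langle u',x\rangle>h_*+2R/L,\ |x|\le2R\}\subset\{\langle u,x\rangle>h_*\}.$$
Since $2Rh_*/L\to4$, the set on the left has expected count at least $8K(m+\ell)$ for large $L$. By the Chernoff bound it contains at most $m$ points with probability at most $L^{-K}$. A union bound over the net and Lemma 2.1 finish the proof. ∎

**Reduction to a Poisson process:** Whp there are no points beyond radius $R_1/2$, and round simplices contain the ball of radius $2R/3$. The restrictions allowed in Lemma 2.3 therefore change neither the minimum nor the minimizers, whp.

The laws $\mathrm{Bin}(M,q)$ and $\mathrm{Poi}(Mq)$ are within $q$ in total variation (Barbour and Hall, 1984), and $\int_Af\to0$. Hence, when $L=o(\alpha)$, we may replace the sample by a Poisson process of intensity $Mf$ on $A$.

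**Lemma 2.4.** *If $L=o(\alpha)$, then whp all minimizers of (1) have the same frame.*

*Proof.* By Rademacher's theorem, $F^*$ is almost surely differentiable at the sample. Let $g_i$ be its gradient in $x_i$. Translating the sample preserves $F^*$, and dilating it by $s$ adds $\log s$. Therefore $\sum g_i=0$ and $\sum\langle g_i,x_i\rangle=1$.

Let $S$ be any minimizer. The convex function $X\mapsto F_X(S)$ touches $F^*$ from above at the sample, so $(g_i)$ is one of its subgradients:
$$g_i=\frac1{mr}\sum_k\omega_{ik}p_ku_k .$$
Here $\omega_{ik}\in[0,1]$ equals $0$ if $\langle u_k,x_i\rangle<h_k$ and equals $1$ if $\langle u_k,x_i\rangle>h_k$.

The identity $\sum g_i=0$ shows that $\Omega=\sum_i\omega_{ik}$ does not depend on $k$. The other identity becomes $\Omega+\sum_iP_S(x_i)=m$. On the event of Lemma 2.3 we get $\Omega\ge(1-\zeta)m$, which exceeds the number of far points.

For every $k$, some point that is not far thus has $\omega_{ik}>0$. Any such point equals $Ru_k+o(R)$, so it has $\omega_{ij}=0$ for $j\ne k$. The frame of $S$ is therefore
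$$\{g_i/|g_i|: x_i\text{ is not far},\ g_i\ne0\},$$
which does not depend on $S$. ∎

## 3 The Minimum Volume Threshold

**Proposition 3.1.** *Under Assumptions 1 and 2, let $\widehat S$ be any measurable choice of a global minimizer of (1). Recall that $\Lambda=L^3(\log L)(m+\log L)$.*

*(a) The error $d(\widehat S)$ tends to zero in probability if and only if $\Lambda/\alpha\to\infty$.*

*(b) If $\Lambda/\alpha\to0$, the frame of $\widehat S$ converges in distribution to $\{Ov_1,\dots,Ov_K\}$, where $O$ is a uniformly random rotation of $H$.*

*(c) If $L/\alpha\to t\in[0,\infty]$, then, in the coordinates $\theta$, $\widehat S$ converges in probability to the true simplex shrunk about its centroid by the factor $s\in[0,1]$ that solves*
$$-\log(1-s)-n\log(1+s/n)=t .$$

Intuitively, the cubic term in (2) gives the true orientation an advantage of order $\sqrt{L/\alpha}$ in the objective. The best values attained near different orientations fluctuate on the scale $1/(LD)$. The threshold is where these two quantities meet. Part (c) adds that the vertices themselves are consistent only when $\log M\gg\alpha$.

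**Remark:** If $L=o(\alpha)$, part (c) says that the estimated topics are $Q\beta$ with $Q\to\mathbf 1\mathbf 1^T/K$. They are nonnegative whp, and $\|\widehat\gamma^{-1}\|\le(1+o_P(1))\|\beta E_K\|$ in operator norm. So in this regime the minimizers are whp unchanged by a nonnegativity constraint on the topics, or by a bound on $\sigma_{\min}(\gamma)$ that the truth satisfies with a fixed relative margin.

### 3.1 Lower Bound

We prove (b) and the necessity in (a). Passing to a subsequence, assume $\Lambda=O(\alpha)$.

The whole sample may be easy to distinguish from a Gaussian sample. However, adding points inside the winning simplex cannot change the winner, so we only need to change the measure outside it.

**A rotation invariant minorant:** Since $D\to\infty$ and $\log M\le L+\log\alpha$, we have $R_1^3=o(\sqrt a)$. By (2),
$$|\log(f/\varphi)|\le|x|^3/\sqrt a=o(1)\qquad\text{on }A.$$
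By Lemmas 2.3 and 2.4, whp the minimizers for the Poisson process lie in $\mathcal S$ and share one frame. On $\mathcal S$, only the points in $A_*=\{h_*\le|x|\le R_1\}$ affect the objective. On $A_*$ define
$$d\nu=Mf\,dx,\qquad d\nu_0=M\varphi\,e^{-|x|^3/\sqrt a}dx,\qquad g=\log\frac{d\nu}{d\nu_0}\in\Big[0,\frac{2|x|^3}{\sqrt a}\Big].$$
Let $X$ be Poisson with intensity $\nu$ under $\mathbb P$, and with intensity $\nu_0$ under $\mathbb P_0$. Viewing $X$ as a counting measure, put
$$Y=\sup_{S\in\mathcal S}\Big|\int_{S^c}g\,d(X-\nu_0)\Big|+\sup_{S\in\mathcal S}\int_{S^c}(e^g-1-g)\,d\nu_0 .$$
We claim that
$$\mathbb E_0Y\le C\big(\sqrt{\Lambda/\alpha}+\Lambda/\alpha\big). \tag{4}$$

Since $e^g-1-g\le g^2$, the second supremum is at most
$$\frac{4KM}a\int_{\langle v_1,x\rangle>h_*}|x|^6\varphi\le \frac{CL^3(m+\ell)}a\le\frac{C\Lambda}\alpha.$$

For the first supremum, write $g=\int_0^\infty\mathbf 1\{g>2y^3/\sqrt a\}\,6y^2a^{-1/2}dy$. We apply the maximal inequality of Lemma A.1 to the sets $S^c\cap\{g>2y^3/\sqrt a\}$ for each $y$.

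- For $y\le2R$, each set has mass at most $C(m+\ell)$, and the total mass is at most $C(m+\ell)L^{(n-1)/2}$, by (3). The expected maximal deviation is at most $CD$.
- For $y>2R$, all the sets lie in $\{|x|>y\}$, whose mass is at most $Cme^{-y^2/4}$. The expected maximal deviation is at most $C\sqrt m\,e^{-y^2/8}$.

Integrating over $y$ gives $CR^3D/\sqrt a$, which proves (4).

**One-sided change of measure:** Let $S_1,S_2,\dots$ be distinct and dense in $\mathcal S$, and let $O$ be an independent uniform rotation. Let $\widehat S_J$ be the first minimizer of $F_X$ in the list $OS_1,\dots,OS_J$.

Condition on $O$ and fix $S=OS_j$. Adding a point inside $S$ leaves $F_X(S)$ unchanged and decreases no other value, so it preserves the event $\{\widehat S_J=S\}$. Lowering the intensity inside $S$ from $\nu$ to $\nu_0$ can therefore only reduce the probability of this event. The resulting process has likelihood ratio
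$$\exp\Big(\int_{S^c}g\,dX-\int_{S^c}(e^g-1)\,d\nu_0\Big)\ge e^{-Y}$$
with respect to $\mathbb P_0$. Summing over $j$ and averaging over $O$ gives, for every Borel set $B$ of simplices,
$$\mathbb P(\widehat S_J\in B)\ge\mathbb E_0\big[e^{-Y}\mathbf 1\{\widehat S_J\in B\}\big]\ge\mathbb P_0(\widehat S_J\in B)-\eta,\qquad\eta=1-e^{-\mathbb E_0Y}.$$
The last step uses $Y\ge0$ and Jensen's inequality.

Under $\mathbb P_0$ the law of $\widehat S_J$ is rotation invariant. Let $\chi$ be a continuous $[0,1]$-valued function of unordered $K$-tuples of unit vectors, and let $\bar\chi$ be its average over rotations. Then
$$\mathbb E\chi(u(\widehat S_J))\le\eta+\sup\bar\chi,\qquad\big|\mathbb E\chi(u(\widehat S_J))-\mathbb E\bar\chi(u(\widehat S_J))\big|\le2\eta. \tag{5}$$
As $J\to\infty$, every limit point of $\widehat S_J$ minimizes $F_X$ on $\mathcal S$. So $u(\widehat S_J)\to u(\widehat S)$ on an event of probability $1-o(1)$, and (5) holds for $\widehat S$ up to $o(1)$.

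By (4), $\eta$ stays bounded away from $1$. Take $\chi=1$ where $d\le\delta$ and $\chi=0$ where $d\ge2\delta$. Then $\sup\bar\chi\le C\delta$, so $\limsup\mathbb P(d(\widehat S)\le\delta)<1$ for small $\delta$. This proves the necessity in (a).

If $\Lambda/\alpha\to0$, then $\eta\to0$. The function $\bar\chi$ is constant on regular frames and $\widehat S$ is round whp, so the second bound in (5) proves (b). ∎

### 3.2 Upper Bound

We now prove the sufficiency in (a) when $L=o(\alpha)$. The main input is the following lemma, proved in Appendix A.3. It says that confining the frame to a fixed neighborhood costs very little for Gaussian data.

**Lemma 3.1.** *Suppose $L=o(\alpha)$. Let $\Gamma$ be a Poisson process of intensity $M\varphi$, and put $F_\delta^*(\Gamma)=\inf_{d(S)\le\delta}F_\Gamma(S)$. There is a deterministic sequence $c_*$ such that, for each fixed $\delta>0$, both $F^*(\Gamma)$ and $F^*_\delta(\Gamma)$ equal $c_*+O_P(1/(LD))$.*

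Let $X$ be Poisson with intensity $Mf$ on $A$, and put $\tau=R/(3\sqrt a)$, which tends to zero. The assumption $\Lambda\gg\alpha$ says that $1/(LD)=o(\tau)$.

**Radial comparison:** Fix $\varepsilon\in(0,1)$ and define, for $x\in A$,
$$U_\pm x=(1+b_\pm|x|)\,x,\qquad b_\pm=\frac{\kappa(x/|x|)\pm\varepsilon}{3\sqrt a}.$$
These maps are injective for large $\alpha$, with Jacobians $J_\pm=(1+b_\pm|x|)^{n-1}(1+2b_\pm|x|)$. By (2), uniformly on $A$,
$$\log\frac{f(x)}{\varphi(U_\pm x)J_\pm(x)}=(\pm\varepsilon+o(1))\frac{|x|^3}{3\sqrt a}.$$
By thinning and superposition, there are copies $\Gamma_\pm$ of $\Gamma$ with
$$\Gamma_+\cap U_+A\subset U_+X,\qquad U_-X\subset\Gamma_- .$$
The set $U_+A$ contains $\{2R/3\le|x|\le R_1/2\}$, so $F^*(\Gamma_+\cap U_+A)=F^*(\Gamma_+)$ whp.

If $x$ is not far and $\langle u,x\rangle\ge(1-o(1))R$ for a unit vector $u$, then $x=Ru+o(R)$. For such $x$,
$$\langle u,U_\pm x\rangle=\langle u,x\rangle+\tau R\,(\kappa(u)\pm\varepsilon+o(1)). \tag{6}$$

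**From the minimizer to the Gaussian problem:** Let $\widehat S$ have normals $u_k$, weights $p_k$ and offsets $h_k$, and put $\bar\kappa=\sum p_k\kappa(u_k)$. Let $S'$ have the same normals and offsets $h_k'=h_k+\tau R(\kappa(u_k)+2\varepsilon)$. For points that are not far, (6) gives
$$(\langle u_k,U_+x\rangle-h_k')_+\le(\langle u_k,x\rangle-h_k)_+ .$$
For far points this holds up to an error $C|x|^2/\sqrt a$. By Lemma 2.3, these errors contribute $o(\tau)$ to the objective.

The log inradius changes by $\tau(\bar\kappa+2\varepsilon+o(1))$. The resulting factor $1+O(\tau)$ in the hinge term costs $o(\tau)$, because that term is at most $\zeta$. Hence
$$c_*-o_P(\tau)\le F_{U_+X}(S')\le F^*(X)+\tau(\bar\kappa+2\varepsilon)+o_P(\tau). \tag{7}$$

**From the Gaussian problem to a competitor:** Put $\kappa_*=\kappa(v_1)$. Choose $\delta$ so that $\kappa\ge\kappa_*-\varepsilon$ within distance $\delta$ of every $v_k$. Let $S$ attain $F^*_\delta(\Gamma_-)$, and now let $u_k,h_k$ denote its normals and offsets. It is round whp.

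Let $S''$ have the same normals and offsets $h_k''=h_k-\tau R(\kappa(u_k)-2\varepsilon)$. For points of $X$ that are not far, (6) gives
$$(\langle u_k,x\rangle-h_k'')_+\le(\langle u_k,U_-x\rangle-h_k)_+ .$$
Treating the far points and the inradius as before, we obtain
$$F^*(X)\le F_X(S'')\le c_*-\tau(\kappa_*-3\varepsilon)+o_P(\tau). \tag{8}$$

Together, (7) and (8) give $\bar\kappa\ge\kappa_*-5\varepsilon-o_P(1)$ for every $\varepsilon$. By Lemma 2.2, the maximum of $\kappa$ on the unit sphere is $\kappa_*$, and it is attained only at the $v_j$. Since $p_k\ge c$, each normal of $\widehat S$ approaches some $v_j$. These $v_j$ are distinct because $\widehat S$ is round. Thus $d(\widehat S)\to0$ in probability. ∎

### 3.3 Convergence of the Vertices

We prove (c). For $t=0$ it follows from Lemma 2.3, since a round simplex lies within distance $O(R)=o(\sqrt a)$ of the origin.

Let $t>0$ and use the coordinates $y=x/\sqrt a$. Let $S_*=\{y:y_k\le1\text{ for all }k\}$ be the true simplex, and let $B_t$ be the closure of the convex set $\{I<t\}$.

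We first show that $sS_*$ is the unique smallest simplex containing $B_t$, using an inscribed ball as in Lin et al. (2015). For $t=\infty$ we have $B_t=S_*$ and there is nothing to prove. For $t<\infty$, Jensen's inequality gives
$$I(y)\ge-\log(1-y_k)-n\log(1+y_k/n),$$
so $B_t\subset sS_*$. By Lemma 2.2, $B_t$ contains the inscribed ball of $sS_*$, and this ball meets $\partial B_t$ only in the directions $v_k$.

A simplex containing $B_t$ contains that ball, so its volume is at least that of $sS_*$. In case of equality all its facets touch the ball. The points of contact lie on $\partial B_t$, so the simplex is $sS_*$.

Next, $(\log M)/a\to t$, and the density of $y$ is $a^{n/2}f(0)e^{-aI(y)}$. Fix $\varepsilon>0$. Whp all points lie in $(1+\varepsilon)sS_*$, whose volume therefore bounds that of $\widehat S$.

Each fixed open set meeting $\{I<t\}$ whp contains a number of points exponential in $a$, hence more than $m$. A finite net and Lemma 2.1 then give $\widehat S\supset(1-\varepsilon)B_t$ whp. Compactness and the uniqueness just proved show that $\widehat S\to sS_*$ in probability. This proves (c).

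In particular, $d(\widehat S)\to0$ when $t>0$. Every subsequence has a further subsequence along which $L/\alpha$ converges in $[0,\infty]$. Together with Section 3.2, this completes the proof of (a) and of Proposition 3.1. ∎

## 4 Performance Comparison

We compare MVTM with arbitrary estimators, and with estimators that see only the convex hull of the documents. The second class includes every criterion for choosing among enclosing simplices that does not otherwise use the data.

**Proposition 4.1.** *Let Assumption 1 hold, with $\alpha,M\to\infty$. Let $\bar\beta$ be the average topic, and suppose the reflected topics $\beta_k'=2\bar\beta-\beta_k$ are nonnegative.*

*(a) If $M=O(\alpha)$, no estimator has orientation error tending to zero in probability under both $\beta$ and $\beta'$.*

*(b) If $(\log M)^{(K+4)/2}\log\log M=O(\alpha)$, the same holds for estimators that depend only on the convex hull.*

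*Proof.* Under $\beta'$ the density is $f(-x)$ and the true frame is $\{-v_k\}$. This differs from $\{v_k\}$ because $K\ge3$. An estimator consistent under both models would give a test with vanishing errors. It suffices to bound the Hellinger affinity away from zero.

Apply (2) on $\{|x|\le a^{1/6}\}$ and the bound $f\le Ce^{-c|x|^2}$ elsewhere. This gives
$$\int\big(\sqrt{f(x)}-\sqrt{f(-x)}\big)^2dx\le C/a .$$
The affinity of the two samples is at least $(1-C/a)^M$, which proves (a).

For (b), use the notation of Section 2 with $m=1$. Then $R_1^3=o(\sqrt a)$, so the Poisson reduction and the third claim of Lemma 2.3 apply. Whp the hull of the points in $A_*$ contains the ball of radius $h_*$, and so equals the hull of all the points. The two Poisson processes on $A_*$ have affinity $e^{-z}$, where
$$z=\frac M2\int_{A_*}\big(\sqrt{f(x)}-\sqrt{f(-x)}\big)^2dx\le\frac{CM}a\int_{|x|>h_*}|x|^6\varphi\le\frac{C\ell L^{(K+4)/2}}a .$$
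This is bounded by assumption. ∎

Table 1 collects the consequences of Propositions 3.1 and 4.1.

| Method | Recovers the orientation |
|---|---|
| Smallest enclosing simplex, or MVTM with any fixed $\mu>0$ | iff $\log M\gg\alpha^{1/3}/(\log\alpha)^{2/3}$ |
| MVTM with $\mu=\alpha^{-b}$, $0<b<1$ | iff $\log M\gg(\alpha^{1-b}/\log\alpha)^{1/3}$ |
| MVTM with $\mu=2(K-1)/\alpha$ | if $M\gg\alpha$ |
| Any function of the convex hull | only if $(\log M)^{(K+4)/2}\log\log M\gg\alpha$ |
| Any estimator | only if $M\gg\alpha$ |

*Table 1: Number of documents needed under Assumption 1 as $\alpha,M\to\infty$. The first three rows concern global minimizers under Assumption 2. The last two concern recovery for every $\beta$.*

When $\Lambda\gg\alpha$ and $L=o(\alpha)$, the orientation also yields the topics if $\alpha$ is known. The offsets of $\widehat S$ are $(1+o_P(1))\sqrt{2L}$, the true offsets are $\sqrt{Ka/n}$, and the sample mean is $o_P(1)$. Dilating $\widehat S$ about the mean document by the factor $\sqrt{Ka/(2nL)}$ therefore gives consistent topics.

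## 5 Discussion

Volume minimization coincides with maximum likelihood at $\alpha=1$. For larger $\alpha$ the likelihood has a second term that involves every document, and our results measure the cost of discarding it. In the well-mixed regime, exact volume minimization needs a stretched exponential number of documents for a problem whose information threshold is linear in $\alpha$.

The hinge loss is usually introduced to handle noise or to ease computation. Here it is essential even without noise, and the weight $\mu=2(K-1)/\alpha$ reaches the information threshold.

The results concern global minimizers, and do not show that the ADMM algorithm of Jang and Hero finds one. They are asymptotic and do not give usable constants at $\alpha=5$. Asymmetric priors, growing $K$ and finite document lengths are not covered. When $\Lambda/\alpha$ has a finite positive limit, we have shown that the orientation is inconsistent, but its limit law remains open.

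## References

- A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu (2012). A spectral algorithm for latent Dirichlet allocation. *NIPS*.
- J. Anderson, N. Goyal and L. Rademacher (2013). Efficient learning of simplices. *COLT*.
- A. Barbour and P. Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
- C. Bhattacharjee and R. O'Clarey (2026). Chaos and superconcentration for Poisson functionals with applications in stochastic geometry. arXiv:2603.23053.
- J. Bioucas-Dias (2009). A variable splitting augmented Lagrangian approach to linear spectral unmixing. *WHISPERS*.
- D. Blei, A. Ng and M. Jordan (2003). Latent Dirichlet allocation. *JMLR* 3.
- Y. Chen, S. He, Y. Yang and F. Liang (2023). Learning topic models: identifiability and finite-sample analysis. *JASA*. arXiv:2110.04232.
- M. Craig (1994). Minimum-volume transforms for remotely sensed data. *IEEE Trans. Geosci. Remote Sens.* 32.
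- E. Friedgut and G. Kalai (1996). Every monotone graph property has a sharp threshold. *Proc. AMS* 124.
- E. Giné and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37.
- C. Huang, M. Shao, W.-K. Ma and A. M.-C. So (2022). SISAL revisited. arXiv:2107.00386.
- B. Jang and A. Hero (2019). Minimum volume topic modeling. *AISTATS*. arXiv:1904.02064.
- J. Kahn, G. Kalai and N. Linial (1988). The influence of variables on Boolean functions. *FOCS*.
- P. Keevash, N. Lifshitz, E. Long and D. Minzer (2024). Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.* 37. arXiv:1906.05568.
- G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- J. Li, Y. Guo and Z. Zeng (2026). Scalable minimum-volume simplex estimation with non-asymptotic analysis. arXiv:2609.25576.
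- C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi and A. Ambikapathi (2015). Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no pure-pixel case. *IEEE Trans. Geosci. Remote Sens.* 53.
- A. Najafi, S. Ilchi, A. Saberi, S. Motahari, B. Khalaj and H. Rabiee (2021). On statistical learning of simplices: unmixing problem revisited. *Ann. Statist.* 49.
- J. Nascimento and J. Bioucas-Dias (2012). Hyperspectral unmixing based on mixtures of Dirichlet components. *IEEE Trans. Geosci. Remote Sens.* 50.
- I. Nourdin, G. Peccati and X. Yang (2020). Restricted hypercontractivity on the Poisson space. *Proc. AMS* 148.
- S. Saberi, A. Najafi, A. Motahari and B. Khalaj (2025). Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.
- M. Talagrand (1994). On Russo's approximate zero-one law. *Ann. Probab.* 22.

## A Fluctuation Analysis

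### A.1 A Maximal Inequality

**Lemma A.1.** *Let $X$ be a Poisson process on $H$ whose intensity $\nu$ has finite total mass $|\nu|$. Let $\mathcal B$ be a family of half-spaces or complements of simplices, each of mass at most $\lambda$. With $\ell'=\log(2+|\nu|/\lambda)$,*
$$\mathbb E\sup_{B\in\mathcal B}|X(B)-\nu(B)|\le C\min\big\{\sqrt{|\nu|},\ \sqrt{\lambda\ell'}+\ell'\big\}.$$

Intersections with a fixed set are covered by restricting $\nu$ to that set.

*Proof.* By symmetrization, the left side is at most $\mathbb E\sup_B|\sum_{i\le N}\epsilon_i\mathbf 1_B(x_i)|$. Here $N\sim\mathrm{Poi}(2|\nu|)$, the $x_i$ are independent with law $\nu/|\nu|$, and the $\epsilon_i$ are independent random signs.

For a class of bounded VC dimension whose sets have probability at most $\sigma^2\le1$, Giné and Guillou (2001, Proposition 2.1) bound this expectation, given $N\ge1$, by
$$C\big(\sqrt{N\sigma^2\log(2/\sigma)}+\log(2/\sigma)\big).$$
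Taking $\sigma=1$ gives $C\sqrt N$, and hence the first bound. Taking $\sigma^2=\min\{1,\lambda/|\nu|\}$ gives the second. ∎

### A.2 A Variance Inequality

Bounding variances by hypercontractivity goes back to Kahn et al. (1988) and Talagrand (1994). Friedgut and Kalai (1996) combined it with symmetry to obtain sharp thresholds. On the Poisson space, Nourdin et al. (2020) prove such a bound under sign conditions on the differences, and Bhattacharjee and O'Clarey (2026) study superconcentration. The version below instead assumes that iterated differences are small.

Write $\nabla_xG(X)=G(X\cup\{x\})-G(X)$, counting points with multiplicity.

**Lemma A.2.** *Let $X$ be a Poisson process on a closed ball, whose intensity $\nu$ has a positive continuous density. Let $G$ be bounded and uniformly Lipschitz in the position of each point. Let $q\ge1$ be an integer. Suppose that $\mathbb E(\nabla_{y_1}\cdots\nabla_{y_j}\nabla_xG)^2\le\Delta$ for all $0\le j\le q$ and all $x,y_1,\dots,y_j$ in the ball. Then*
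$$\operatorname{Var}G\le\frac1q\int\mathbb E(\nabla_xG)^2d\nu+9^q\Delta^{1/3}\int\mathbb E|\nabla_xG|^{4/3}d\nu .$$

*Proof.* First consider $\{0,1\}^N$ with independent Bernoulli($p$) coordinates, where $p\le1/2$. For a set $J$ of coordinates, let $\nabla_J$ be the iterated difference in those coordinates. In the $p$-biased Fourier expansion,
$$\mathbb E(\nabla_Jh)^2=(p(1-p))^{-|J|}\sum_{J'\supset J}\widehat h(J')^2 . \tag{9}$$
Let $T_\rho$ multiply the coefficient $\widehat h(J)$ by $\rho^{|J|}$. Theorem 1.3 of Keevash et al. (2024) states that
$$\|T_{1/5}h\|_4^4\le\|h\|_2^2\,\max_J\mathbb E(\nabla_Jh)^2 ,$$
where the maximum includes $J=\emptyset$.

Suppose $G$ satisfies the hypothesis on the cube. Let $g_i=\nabla_iG$, and let $g_i^{\le q}$ be its part of degree at most $q$. Applying the theorem to $h=T_5g_i^{\le q}$ and using (9) gives
$$\|g_i^{\le q}\|_4\le5^q\Delta^{1/4}\|g_i^{\le q}\|_2^{1/2}.$$
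Hölder's inequality gives $\|g_i^{\le q}\|_2^2\le\|g_i^{\le q}\|_4\|g_i\|_{4/3}$. Combining the two, $\|g_i^{\le q}\|_2^2\le9^q\Delta^{1/3}\mathbb E|g_i|^{4/3}$. Splitting the variance by degree and using (9), we find
$$\operatorname{Var}G\le p\sum_i\Big(\frac1q\|g_i\|_2^2+\|g_i^{\le q}\|_2^2\Big).$$
This proves the discrete form of the lemma.

Now partition the ball into $N$ cells of mass $p=|\nu|/N$, with diameters tending to zero. Occupy one fixed point of each cell independently with probability $p$. This configuration can be coupled with $X$ so that all cell counts agree, except with probability at most $Np^2\to0$. Any $q+1$ prescribed cells are empty with probability at least $1-(q+1)p$.

Since $G$ is bounded and Lipschitz, the variance and all the moments of differences above converge to their Poisson counterparts, uniformly in the added points. The sums over $i$ converge to the integrals, and the lemma follows. ∎

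### A.3 Proof of Lemma 3.1

**Truncation:** Let $d\nu=M\varphi\,dx$, $R_+^2=h_*^2+(n+3)\ell$ and $B=\{|x|\le R_+\}$. For any finite configuration $X$, define
$$\Phi(X)=\min_{S\in\mathcal S}\Big\{F_X(S)+\frac1m\int_{B^c}P_S\,d\nu\Big\}.$$
From now on $X=\Gamma\cap B$. By Lemma 2.3, $F^*(\Gamma)=\min_{\mathcal S}F_\Gamma$ whp. By (3), $\nu(B^c)\le C(m+\ell)L^{-2}$.

Write each hinge as $\int_{h_k}^\infty\mathbf 1\{\langle u_k,x\rangle>y\}dy$ and use the first bound of Lemma A.1. This gives
$$\mathbb E\Big|\min_{\mathcal S}F_\Gamma-\Phi(X)\Big|\le\frac C{mh_*}\int_{h_*}^\infty\nu\big(|x|>\max\{y,R_+\}\big)^{1/2}dy\le\frac{C\ell\sqrt{m+\ell}}{mL^2}=o\Big(\frac1{LD}\Big).$$
For the claim about $F^*(\Gamma)$, it therefore suffices to treat $\Phi(X)$. Let $c_*$ be its median.

Fix $\eta\in(0,1/2)$. Let $w_-$ and $w_+$ be the $\eta$ and $1-\eta$ quantiles of $\Phi(X)$, and write $w_+-w_-=z/(LD)$. We must show that $z$ is bounded, so assume $z\ge1$. Put
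$$G=\min\Big\{1,\frac{(\Phi-w_-)_+}{w_+-w_-}\Big\}.$$
It takes each of the values $0$ and $1$ with probability at least $\eta$, so $\operatorname{Var}G\ge\eta^2$. We bound the two terms of Lemma A.2.

**The second term:** If $S$ attains $\Phi$ at some configuration, then at that configuration and for $x\in B$,
$$0\le\nabla_xG\le\frac{LD}{zm}P_S(x)\le b,\qquad b=\frac{C\ell D}m . \tag{10}$$
The last step uses $P_S(x)\le(R_+-h_*)/h_*\le C\ell/L$.

We may choose the minimizer $S$ for $X$ to have a rotation invariant law, by conjugating a measurable selection with an independent uniform rotation. A fixed $y\in B$ lies outside $S$ only if some normal falls in the cap $\{u:\langle u,y\rangle>h_*\}$. Since $n\ge2$, for large $L$,
$$\mathbb P(y\notin S)\le C(\ell/L)^{(n-1)/2}\le L^{-1/3}.$$

If $x,y_1,\dots,y_j$ all lie in $S$, adding any subset of them leaves $\Phi$ unchanged, and the iterated difference vanishes. Otherwise it is at most $2^jb$ in absolute value. Thus Lemma A.2 applies with $\Delta=8^qb^2L^{-1/3}$.

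By (3) and (10), $\int_B\mathbb E|\nabla_xG|^{4/3}d\nu\le Cb^{4/3}(m+\ell)$. Also $b^2(m+\ell)\le C\ell^5$. With $q=\lfloor\ell/30\rfloor$, the second term is at most $C\,18^qL^{-1/9}\ell^5$, which tends to zero.

**The first term:** We claim that
$$\int_B\mathbb E(\nabla_xG)^2d\nu\le C\ell/z. \tag{11}$$
For $S\in\mathcal S$, Jensen's inequality and the Gaussian tail give
$$\int P_S^2\,d\nu\le h_*^{-2}\int(\langle v_1,x\rangle-h_*)_+^2\,d\nu\le C(m+\ell)/L^2 .$$
By (10), the left side of (11) is at most $C\ell(m+\ell)^2/(zm)^2$. This proves (11) when $m\ge\ell$.

When $m<\ell$, we use scaling. For $s\ge1$ and $S\in\mathcal S$, we have $sS\in\mathcal S$, $P_{sS}(sx)=P_S(x)$ and $P_{sS}\le P_S$. Hence $\Phi(sX)\le\Phi(X)+\log s$.

On $\{h_*\le|x|\le R_+\}$, the intensity of $sX$ is at least $(1+t)\nu$, where
$$1+t=s^{-n}\exp\big(h_*^2(1-s^{-2})/2\big).$$
The function $G$ increases with the configuration and ignores points with $|x|\le h_*$. If $X_t$ is Poisson with intensity $(1+t)\nu$ on $B$, it follows that
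$$\mathbb EG(X_t)\le\mathbb EG(sX)\le\mathbb EG(X)+\frac{LD}z\log s .$$

As $s\downarrow1$ we have $t\sim(h_*^2-n)\log s$. By superposition, the right derivative of $\mathbb EG(X_t)$ at $t=0$ is $\int_B\mathbb E\nabla_xG\,d\nu$. Since $0\le\nabla_xG\le1$ and $D\le2\ell$,
$$\int_B\mathbb E(\nabla_xG)^2d\nu\le\int_B\mathbb E\nabla_xG\,d\nu\le\frac{LD}{z(h_*^2-n)}\le\frac{C\ell}z .$$
This proves (11).

Lemma A.2 now gives $\eta^2\le C/z+o(1)$. So $z$ is bounded for every $\eta$, and $F^*(\Gamma)=c_*+O_P(1/(LD))$.

**The constrained minimum:** We finish with the square-root trick from percolation theory. Choose rotations $O_1,\dots,O_J$, with $J$ depending only on $\delta$ and $K$, so that every regular frame is within $\delta/2$ of some $\{O_jv_k\}_k$. Let $F_j$ be the infimum of $F_\Gamma$ over simplices whose frame is within $\delta$ of $\{O_jv_k\}_k$.

Each $F_j$ has the law of $F_\delta^*(\Gamma)$, and $\min_jF_j=F^*(\Gamma)$ whp by Lemma 2.3. The events $\{F_j>w\}$ are increasing. Increasing events of a Poisson process are positively correlated, by the Harris–FKG inequality (Last and Penrose, 2017, Chapter 20). Hence, uniformly in $w$,
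$$\mathbb P(F_\delta^*(\Gamma)>w)^J\le\mathbb P(F^*(\Gamma)>w)+o(1).$$
Together with $F_\delta^*(\Gamma)\ge F^*(\Gamma)$, this gives $F^*_\delta(\Gamma)=c_*+O_P(1/(LD))$. ∎
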